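# Dimension-free Convergence of Discrete Diffusion Models: adjoint energy estimates give the optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kan et al. (2026) bound the error of a discrete diffusion model, in any integral probability metric (IPM), by an initialization term $de^{-B}$ and a training term of order $\sqrt{dB\mathcal L}$. Here $d$ is the sequence length, $B$ is the integrated noise rate, and $\mathcal L$ is a training loss. We determine the optimal form of this bound. Under the uniform rate with vocabulary size $S$, the worst-case error in every IPM is, up to universal constants, the diameter of the metric times
$$\min\Big\{1,\ \sqrt{\mathcal L}+d\min\big(e^{-B},Se^{-2B}\big)\Big\}.$$
This holds for the score entropy and for the squared score-matching loss. The squared loss therefore controls the output with no factor of $d$, $S$ or $B$, although it does not control the law of the path. For an arbitrary token rate matrix, we show that a dimension-free guarantee for the squared loss exists if and only if every allowed transition is also allowed in reverse, and we find the order of the best constant. Under the masked rate, the initialization error only multiplies the score entropy, and the resulting bound is again optimal. The upper bounds rest on an energy estimate for the adjoint equation and need no pointwise accuracy of the learned score.

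## 1 Introduction

Discrete diffusion models generate sequences by reversing a continuous-time Markov chain (CTMC) that corrupts the data (Campbell et al., 2022). The reverse rates depend on ratios of marginal probabilities, called scores. These are learned with a weighted squared loss $\mathcal L_{\rm WSM}$ (Meng et al., 2022) or with the score entropy $\mathcal L_{\rm SE}$ (Lou et al., 2024). The usual corruptions replace tokens by uniform samples or by a mask.

Kan et al. (2026) use adjoint equations to turn either loss into an IPM bound. Their bounds for the uniform rate are free of $S$, but multiply the training error by $\sqrt{dB}$. For the score entropy, this factor can already be removed. That loss is a Kullback–Leibler (KL) divergence between path laws (Ren et al., 2025; Casado Noguerales et al., 2026), so Pinsker's inequality gives, in total variation (TV),
$$\mathrm{TV}(p_{\rm data},\tilde p_0)\le \mathrm{TV}(p_T,p_{\rm base})+\sqrt{\mathcal L_{\rm SE}/2}.\tag{1}$$
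This argument does not cover the squared loss. Both approaches also charge the output for the whole prior mismatch. We remove these two limitations and prove matching lower bounds.

**Table 1.** TV guarantees, up to universal constants, with $\rho=e^{-B}$.

| | Kan et al. (2026) | Path-space bound (1) | This work |
|---|---|---|---|
| Squared loss, uniform rate | $\sqrt{dB\,\mathcal L_{\rm WSM}}$ | not covered | $\sqrt{\mathcal L_{\rm WSM}}$ |
| Squared loss, general token rate | prefactor grows with $d$ | not covered | $\sqrt{\kappa\,\mathcal L_{\rm WSM}}$, with $\kappa$ as in (3) |
| Initialization, uniform rate | $d\rho$ | first order in $\rho$ | $d\min(\rho,S\rho^2)$ |
| Initialization, masked rate | $d\rho$ | $d\rho$ | factor $(1-\rho)^{-d/2}$ on $\sqrt{\mathcal L_{\rm SE}}$ |

Our contributions are the following.

- **A dimension-free bound for the squared loss.** Under the uniform rate it gives the same guarantee as the score entropy, with the same sharp leading constant.
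- **The optimal initialization error.** Under the uniform rate it is quadratic in $\rho$ once $\rho\le1/S$. Under the masked rate it has no additive part.
- **Matching lower bounds.** Under the uniform rate these hold for every IPM and all $d,S,B$. We also identify all token rate matrices for which the squared loss has a dimension-free guarantee.

Three ideas drive the proofs.

- An **energy estimate** bounds the accumulated squared increments of the adjoint solution by the variance of the observable, plus a term that can be absorbed.
- **Pairing the two directions of an edge** lets the flow from $y$ to $x$ pay for an error in the flow from $x$ to $y$.
- **Clipping the density of the prior** reduces the initialization error to a covariance between the two ends of the forward process.

Appendix A discusses the origins of these tools and other related work.

## 2 Problem Formulation

**Notation.** Let $\mathcal X=[S]^d$ with $S\ge2$. We write $\langle p,h\rangle=\sum_xp(x)h(x)$, $\nabla h(x,y)=h(y)-h(x)$ and $\operatorname{osc}h=\max h-\min h$. The triangular discrimination
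$$\Delta(p,q)=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)}$$
is convex in each argument. We set $0/0=0$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Forward Noising Process.** The marginals solve $\dot p_t=Q_t^\top p_t$ on $[0,T]$, with $p_0=p_{\rm data}$. The transition kernel from time $t$ to time $t'$ is $P_{t,t'}$.

A *token rate* runs the $d$ coordinates independently with generator $\beta(t)R$, where $\beta>0$. We then put
$$B=\int_0^T\beta(t)\,dt,\qquad \rho=e^{-B},\qquad \omega=\min(\rho,S\rho^2).$$
The *uniform rate* has $R(a,b)=1/S$ for $a\ne b$, and its prior $p_{\rm base}$ is the uniform law $\pi$. The *masked rate* sends each other token to the mask at rate one. Its data contain no masks, and its prior is the point mass at the all-mask sequence $\mathbf m$.

**Approximate Reverse Process.** The score is $s_t(x)_y=p_t(y)/p_t(x)$, set to zero if $p_t(x)=0$. An estimate $\tilde s\ge0$ defines a generator with off-diagonal entries $\tilde Q^\leftarrow_t(x,y)=Q_t(y,x)\tilde s_t(x)_y$. The sampler's marginals solve
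$$-\dot{\tilde p}_t=(\tilde Q_t^\leftarrow)^\top\tilde p_t,\qquad \tilde p_T=p_{\rm base}.$$

**Training Formulation.** Abbreviating $s=s_t(x)_y$ and $\tilde s=\tilde s_t(x)_y$, the losses of Kan et al. (2026) are
$$\mathcal L_{\rm WSM}=\frac12\int_0^T\sum_{x\ne y}p_t(x)Q_t(y,x)(s-\tilde s)^2\,dt,$$
$$\mathcal L_{\rm SE}=\int_0^T\sum_{x\ne y}p_t(x)Q_t(y,x)\Big(s\log\frac s{\tilde s}+\tilde s-s\Big)dt.$$

We treat both through a smaller quantity. For $x\ne y$, define the true and learned reverse flows
$$F_t(x,y)=p_t(y)Q_t(y,x),\qquad \tilde F_t(x,y)=p_t(x)\tilde Q_t^\leftarrow(x,y).$$
Let $\xi_t=\tilde F_t-F_t$ and $w_t=\max(F_t,\tilde F_t)$. The *edge loss* is the following sum over unordered pairs:
$$\mathcal L_{\rm edge}=\frac12\int_0^T\sum_{\{x,y\}}\frac{\big(|\xi_t(x,y)|+|\xi_t(y,x)|\big)^2}{w_t(x,y)+w_t(y,x)}\,dt.\tag{2}$$
A superscript $\delta$ restricts a loss to $[\delta,T]$. The *asymmetry* of the forward rate is
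$$\kappa=\inf\{K\ge1:\ Q_t(y,x)\le KQ_t(x,y)\text{ for all }t\text{ and all }x\ne y\}.\tag{3}$$
It equals $1$ for the uniform rate and $\infty$ for the masked rate.

**Integral Probability Metric.** For a class $\Psi$ of real functions on $\mathcal X$, let $\gamma_\Psi(p,q)=\sup_{\psi\in\Psi}|\langle p-q,\psi\rangle|$. Put
$$D_\Psi=\sup_{\psi\in\Psi}\operatorname{osc}\psi,\qquad \sigma_\Psi^2=\sup_{\psi\in\Psi}\operatorname{Var}_{p_{\rm data}}\psi .$$
The diameter $D_\Psi$ is assumed finite. Always $\gamma_\Psi\le D_\Psi$ and $\sigma_\Psi\le D_\Psi/2$. TV is the IPM of the $[0,1]$-valued functions, with $D_\Psi=1$.

**Adjoint Equation.** Given $\psi$ and $\delta\in(0,T)$, let
$$\dot\phi_t=\tilde Q_t^\leftarrow\phi_t\quad\text{on }[\delta,T],\qquad \phi_\delta=\psi.\tag{4}$$
Then $\phi_t(x)$ is the mean of $\psi$ at time $\delta$ for the sampler started from $x$ at time $t$. In particular,
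$$\min\psi\le\phi_t\le\max\psi,\qquad \langle\tilde p_\delta,\psi\rangle=\langle p_{\rm base},\phi_T\rangle.\tag{5}$$

## 3 Main Results

Our only standing assumption ensures that the two processes are defined.

**Assumption 1.** $Q_t$ is integrable on $[0,T]$, and $\tilde Q^\leftarrow_t$ is integrable on $[\delta,T]$ for every $\delta>0$.

Scores may blow up at time zero. We let $\tilde p_0$ denote any limit point of $\tilde p_\delta$ as $\delta\downarrow0$. The proofs are in the Appendix.

### 3.1 Main Theorem

**Theorem 1 (Dimension-free IPM bounds).** Let $\mathcal G_\Psi(\ell)=\sigma_\Psi\sqrt{2\ell}+4D_\Psi\ell$, and let $\theta\in(0,1]$. Under Assumption 1, the following hold.

**Case 1 (Masked rate).**
$$\gamma_\Psi(p_{\rm data},\tilde p_0)\le\mathcal G_\Psi\Big(\frac{\mathcal L_{\rm SE}}{(1-\rho)^d}\Big).$$

**Case 2 (Uniform rate).**
$$\gamma_\Psi(p_{\rm data},\tilde p_0)\le\frac{20D_\Psi}{\theta}\,d\min(\rho,S\rho^2)+(1+\theta)\,\mathcal G_\Psi\big(\min\{\mathcal L_{\rm SE},\mathcal L_{\rm WSM}\}\big).$$

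**Case 3 (General rate and prior).** With $\mathcal J=\mathbb E_{x\sim p_{\rm data}}\Delta(P_{0,T}(x,\cdot),p_{\rm base})$,
$$\gamma_\Psi(p_{\rm data},\tilde p_0)\le D_\Psi\mathrm{TV}(p_T,p_{\rm base})+\mathcal G_\Psi(\mathcal L_{\rm edge}),\tag{6}$$
$$\gamma_\Psi(p_{\rm data},\tilde p_0)\le\frac{5D_\Psi}\theta\,\mathcal J+(1+\theta)\,\mathcal G_\Psi(\mathcal L_{\rm edge}).\tag{7}$$
Moreover, $\mathcal L_{\rm edge}\le\mathcal L_{\rm SE}$, and $\mathcal L_{\rm edge}\le\kappa\mathcal L_{\rm WSM}$ whenever $\kappa<\infty$.

**Remark 1 (Comparison).** Under the uniform rate, Kan et al. (2026) prove
$$\mathrm{TV}(p_{\rm data},\tilde p_0)\le d\rho+\sqrt{2dB\,\mathcal L_{\rm WSM}}.$$
With their estimate $\mathrm{TV}(p_T,\pi)\le d\rho$, inequality (6) gives
$$\mathrm{TV}(p_{\rm data},\tilde p_0)\le d\rho+\sqrt{\mathcal L_{\rm WSM}/2}+4\mathcal L_{\rm WSM}.$$
Case 2 further improves the first term when $S\rho$ is small.

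Other metrics can gain more. For the Hamming–Wasserstein distance and data with independent tokens, $\sigma_\Psi\le\sqrt d/2$ by the Efron–Stein inequality. The training term then falls from $d\sqrt{2dB\mathcal L}$ to $\sqrt{d\mathcal L/2}+4d\mathcal L$.

Their score-entropy bounds also require $|\tilde s-s|\le s/2$ and contain a cubic correction. Theorem 1, like (1), needs neither.

**Remark 2 (The bound fails on path space).** Take the uniform rate with $\beta\equiv1$ and $T=2\log d$, and let the data be a point mass at $a$. Put $\tau=d^{-3/4}$ and $\eta=d^{-1/6}$. For $t\le\tau$, add $\eta$ to the score of each move that takes a coordinate $i$ away from $a^i$. The true score of such a move is at most $t\le\eta$, so
$$\mathcal L_{\rm WSM}\lesssim d\tau\eta^2=d^{-1/12},\qquad \mathcal L_{\rm SE}\gtrsim d\tau\eta=d^{1/12}.$$
The integrated $\ell^1$ rate error is also of order $d^{1/12}$.

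The exact process makes such a move during $[0,\tau]$ with probability at most $d\tau^2\to0$. The sampler makes one with probability tending to one. Thus the path laws become singular, and the bounds based on $\mathcal L_{\rm SE}$, on the $\ell^1$ error, or on $\sqrt{dB\mathcal L_{\rm WSM}}$ all diverge. Theorem 1 shows that the output error is $O(d^{-1/24})$.

### 3.2 Weak Error Bound

Cases 2 and 3 come from an estimate for one observable, which separates the two sources of error.

**Lemma 2 (Weak error bound).** Let $\phi$ solve (4) and let $D=\operatorname{osc}\psi$. Put
$$g=\sqrt{2\mathcal L^\delta_{\rm edge}\operatorname{Var}_{p_\delta}\psi}+4D\mathcal L_{\rm edge}^\delta,\qquad \mathcal J_\delta=\mathbb E_{x\sim p_\delta}\Delta(P_{\delta,T}(x,\cdot),p_{\rm base}).$$
Then, for every $\theta\in(0,1]$,
$$|\langle p_T,\phi_T\rangle-\langle p_\delta,\psi\rangle|\le g,\tag{8}$$
$$|\langle p_{\rm base}-p_T,\phi_T\rangle|\le\min\big\{D\,\mathrm{TV}(p_T,p_{\rm base}),\ \theta g+5D\mathcal J_\delta/\theta\big\}.\tag{9}$$

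### 3.3 Matching Lower Bounds

Let $W_\Psi^{\rm SE}(\ell)$ be the supremum of $\gamma_\Psi(p_{\rm data},\tilde p_0)$ over all data laws and score estimates with $\mathcal L_{\rm SE}\le\ell$. Define $W_\Psi^{\rm WSM}(\ell)$ likewise.

**Theorem 3 (Optimal rates).**

**Case 1 (Masked rate, $S\ge3$).** Suppose $D_\Psi$ is unchanged by restriction to mask-free sequences, as it is for TV and the Hamming–Wasserstein distance. Then
$$W^{\rm SE}_\Psi(\ell)\asymp D_\Psi\min\big\{1,\sqrt{\ell/(1-\rho)^d}\big\}.$$
For $B\ge2$, the squared loss satisfies $W^{\rm WSM}_{\rm TV}(\ell)\gtrsim\min\{1,\sqrt{dSB\ell}\}$.

**Case 2 (Uniform rate).** For every $\Psi,d,S,B$ and $\ell\ge0$,
$$W_\Psi^{\rm SE}(\ell)\asymp W_\Psi^{\rm WSM}(\ell)\asymp D_\Psi\min\big\{1,\ \sqrt\ell+d\min(\rho,S\rho^2)\big\}.$$
Now fix any fully supported data law, and let $W(\ell)$ be the supremum over score estimates only. For either loss and all sufficiently small $\ell$,
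$$\big|W(\ell)-\sigma_\Psi\sqrt{2\ell}\big|\le D_\Psi(4\ell+d\rho).\tag{10}$$

**Case 3 (General token rate).** Fix any generator $R\ne0$ and any schedule, and start the sampler from $p_T$. For every $\ell>0$,
$$\sup_{d\ge1}W_{\rm TV}^{\rm WSM}(\ell)\asymp\min\{1,\sqrt{\kappa\ell}\}.$$
If $\kappa=\infty$, the left side equals $1$.

**Remark 3 (Choice of loss).** By Case 3, the squared loss has a dimension-free guarantee exactly when $R(a,b)>0$ implies $R(b,a)>0$. For example, if tokens are resampled from a positive law $\nu$, then $\kappa=\max\nu/\min\nu$. Kan et al. (2026) observed that their squared-loss bound grows with $S$ under masking. Case 1 shows that this growth is unavoidable.

**Remark 4 (Choice of horizon).** Under the uniform rate, suppose either loss is at most a small multiple of $\epsilon^2$. For small $\epsilon$, the least horizon that ensures TV error $\epsilon$ for all data laws is
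$$B=\min\{\log(d/\epsilon),\ \tfrac12\log(dS/\epsilon)\}+O(1).$$

### 3.4 Early Stopping and Step Complexity for Uniformization

**Corollary 4.** Take the uniform rate with $\beta\equiv1$. For $\epsilon\in(0,1]$, set $\delta=\epsilon/(4d)$ and $T=\log(4d/\epsilon)$. Suppose $\mathcal L^\delta_{\rm WSM}\le\epsilon^2/16$. Then uniformization, applied to the projected score of Appendix E, achieves $\mathrm{TV}(p_{\rm data},\tilde p_\delta)\le\epsilon$ with at most $2d\log(4d/\epsilon)$ score evaluations in expectation.

## 4 Conclusion

Under the uniform rate, the squared loss and the score entropy certify the same worst-case error, and we have determined that error for every IPM. For other token rates, the price of the squared loss is the asymmetry $\kappa$. These results describe what a given loss value guarantees. They do not say which loss is easier to minimize. They also concern exact simulation of the learned chain, and the corresponding question for $\tau$-leaping is not settled here.

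# APPENDIX

## A Related Work

**Convergence Analysis.** Most guarantees for discrete diffusion assume a small score entropy (Chen and Ying, 2025; Ren et al., 2025; Conforti et al., 2025; Dmitriev et al., 2026). Liang et al. (2026) analyze the masked Euler sampler under an $\ell^1$ rate error. Several of these works treat time discretization, which we do not. The dimension-free dependence on $\mathcal L_{\rm SE}$ in (1) belongs to this literature. Variance-sensitive bounds on observables in terms of path-space KL appear in Dupuis et al. (2016). We know of no earlier dimension-free bound in terms of $\mathcal L_{\rm WSM}$ for general data.

**Adjoint and Energy Methods.** The duality identity that starts our proof is due to Mimikos-Stamatopoulos et al. (2024) for continuous diffusion and to Kan et al. (2026) for discrete diffusion. Absorbing a drift error into a dissipation term is a standard device for Fokker–Planck equations; see Albergo et al. (2023).

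The closest method is that of Giapitzakis et al. (2026). For Gaussian diffusion, they combine an adjoint estimate with variance dissipation for the exact posterior mean, and so reduce the dependence on the horizon under Poincaré-type conditions. We estimate the energy of the *learned* adjoint under the *true* marginals. This avoids a path-space remainder, which would diverge in Remark 2.

**Initialization.** For continuous diffusion, Strasman et al. (2026) study forgetting by the reverse process, and Hurault et al. (2026) compute the propagated initialization error for Gaussian data.

For masking, the zero-loss instance of Case 1 is known. It follows from the score factorization of Ou et al. (2025), and Blunda et al. (2026) prove it for the exact score of their estimator. Liang et al. (2026) show that the first-hitting sampler has only score error. Case 1 covers arbitrary nonnegative scores at a finite horizon.

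## B Proof of the Main Theorem

We use Lemmas 5–7, which are proved independently in Appendix C.

### B.1 Proof of Lemma 2

Subtract a constant from $\psi$ so that $\langle p_\delta,\psi\rangle=0$. By (5), $\|\phi_t\|_\infty\le\|\psi\|_\infty\le D$.

**Training error.** Define
$$G=\int_\delta^T\sum_{x\ne y}|\xi_t(x,y)|\,|\nabla\phi_t(x,y)|\,dt,$$
which is finite by Assumption 1. The factor $|\nabla\phi_t|$ is symmetric in $(x,y)$. Group the two directions of each edge, apply Cauchy–Schwarz, and then use (14) with $k\equiv1$:
$$G^2\le2\mathcal L^\delta_{\rm edge}\int_\delta^T\sum_{x\ne y}w_t|\nabla\phi_t|^2\,dt\le2\mathcal L_{\rm edge}^\delta\big(\operatorname{Var}_{p_\delta}\psi+2DG\big).\tag{11}$$
Solving this quadratic inequality gives $G\le g$. Identity (13) with $k\equiv1$ now gives (8).

**Initialization error.** The first bound in (9) holds because $\operatorname{osc}\phi_T\le D$.

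For the second, write $p=p_T$, $q=p_{\rm base}$ and $z=|q-p|$. Let $k_T$ be $(q-p)/p$ clipped to $[-\theta,\theta]$, with $k_T=0$ where $p=0$. Then
$$q-p=k_Tp+r,\qquad |r|=(z-\theta p)_+.$$
Pointwise, $p+q\le2p+z$. Also,
$$(z-\theta p)(2p+z)\le\frac{(2+\theta)^2}{8\theta}z^2,\qquad |k_T|(2p+z)\le(2+\theta)z.$$
The first inequality follows by maximizing over $p$. The second uses $|k_T|p\le z$ and $|k_T|\le\theta$. Convexity gives $\Delta(p,q)\le\mathcal J_\delta$, so
$$\sum_x|r(x)|\le\frac9{8\theta}\mathcal J_\delta,\qquad \langle p+q,k_T^2\rangle\le9\mathcal J_\delta.\tag{12}$$

Let $k_t=P_{t,T}k_T$. Since $|k_t|\le\theta$, identity (13) gives
$$|\langle k_Tp,\phi_T\rangle-\langle k_\delta p_\delta,\psi\rangle|\le\theta G\le\theta g.$$
Because $\psi$ is centered under $p_\delta$,
$$\langle k_\delta p_\delta,\psi\rangle=\sum_{x,y}p_\delta(x)\psi(x)\big(P_{\delta,T}(x,y)-q(y)\big)k_T(y).$$
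Apply Cauchy–Schwarz with weights $p_\delta(x)(P_{\delta,T}(x,y)+q(y))$. The sum has absolute value at most
$$D\sqrt{\mathcal J_\delta}\,\sqrt{\langle p+q,k_T^2\rangle}\le3D\mathcal J_\delta.$$
Adding the remainder from (12),
$$|\langle q-p,\phi_T\rangle|\le\theta g+\Big(3+\frac9{8\theta}\Big)D\mathcal J_\delta\le\theta g+\frac{5D\mathcal J_\delta}\theta.\qquad\square$$

### B.2 Proof of Theorem 1

**Case 3.** By (5), $|\langle\tilde p_\delta-p_\delta,\psi\rangle|$ is at most the sum of the left sides of (8) and (9). Let $\delta\downarrow0$ along a sequence defining $\tilde p_0$. Then $p_\delta\to p_{\rm data}$ and $\mathcal J_\delta\to\mathcal J$, while $\mathcal L^\delta_{\rm edge}\le\mathcal L_{\rm edge}$. Taking the supremum over $\Psi$ gives (6) and (7). The comparison of losses is Lemma 6.

**Case 2.** Use (7), with $\kappa=1$ and $\mathcal J\le4d\omega$ from Lemma 7.

**Case 1.** Center $\psi$ under $p_{\rm data}$ and let $D=\operatorname{osc}\psi$. Put $\alpha=(1-\rho)^d$. Every mask-free $x$ has $P_{0,T}(x,\mathbf m)=\alpha$. In Lemma 5, take $k_T=\mathbf 1_{\{\mathbf m\}}/\alpha$. Then
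$$0\le k_t\le1/\alpha,\qquad \mu_T=p_{\rm base},\qquad \mu_0=p_{\rm data}.$$
Each edge carries flow in at most one direction, so $\mathcal L_{\rm edge}=\frac12\int\sum_{x\ne y}\xi_t^2/w_t\,dt$.

Let $G'=\int_\delta^T\sum_{x\ne y}k_t(x)|\xi_t||\nabla\phi_t|\,dt$. Cauchy–Schwarz and (14) give
$$G'^2\le\frac{2\mathcal L_{\rm edge}}\alpha\big(\langle\mu_\delta,\psi^2\rangle+2DG'\big).$$
By (5) and (13), $|\langle\tilde p_\delta-\mu_\delta,\psi\rangle|\le G'$. Solve for $G'$ as in (11), let $\delta\downarrow0$, and apply Lemma 6. $\square$

## C Proof of Auxiliary Lemmas

### C.1 Lemma for the Adjoint Equation

**Lemma 5 (Weighted duality and energy).** For any function $k_T$, let $k_t=P_{t,T}k_T$ and $\mu_t=k_tp_t$. The solution of (4) satisfies
$$\langle\mu_T,\phi_T\rangle-\langle\mu_\delta,\psi\rangle=\int_\delta^T\sum_{x\ne y}k_t(x)\,\xi_t\,\nabla\phi_t\,dt.\tag{13}$$
If $k_T\ge0$, then also
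$$\int_\delta^T\sum_{x\ne y}k_t(x)\,w_t|\nabla\phi_t|^2\,dt\le\langle\mu_\delta,\psi^2\rangle+2\|\psi\|_\infty\int_\delta^T\sum_{x\ne y}k_t(x)|\xi_t||\nabla\phi_t|\,dt.\tag{14}$$
Here $\xi_t$, $w_t$ and $\nabla\phi_t$ are evaluated at $(x,y)$.

*Proof.* The functions $p_t,k_t,\phi_t$ are absolutely continuous. From $\dot k_t=-Q_tk_t$ and the forward equation,
$$\dot\mu_t(x)=\sum_{y\ne x}\big[k_t(x)F_t(x,y)-k_t(y)F_t(y,x)\big].$$
Hence, for any function $h$,
$$\langle\dot\mu_t,h\rangle=-\sum_{x\ne y}k_t(x)F_t\nabla h.$$
Equation (4) gives $\mu_t(x)\dot\phi_t(x)=\sum_{y\ne x}k_t(x)\tilde F_t\nabla\phi_t$. These two formulas give the derivative of $\langle\mu_t,\phi_t\rangle$, and integration proves (13).

Next, use $\nabla(\phi^2)=2\phi(x)\nabla\phi+|\nabla\phi|^2$ and $w=F+\xi_+$:
$$\begin{aligned}\frac d{dt}\langle\mu_t,\phi_t^2\rangle&=\sum_{x\ne y}k_t(x)\big[2\phi_t(x)\,\xi_t\nabla\phi_t-F_t|\nabla\phi_t|^2\big]\\&=\sum_{x\ne y}k_t(x)\big[\big(2\phi_t(x)+\mathbf 1_{\xi_t>0}\nabla\phi_t\big)\xi_t\nabla\phi_t-w_t|\nabla\phi_t|^2\big].\end{aligned}$$
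The expression in round brackets is either $2\phi_t(x)$ or $\phi_t(x)+\phi_t(y)$. Its absolute value is at most $2\|\psi\|_\infty$. Integrating and using $\langle\mu_T,\phi_T^2\rangle\ge0$ proves (14). $\square$

### C.2 Lemma for the Training Loss Term

**Lemma 6.** $\mathcal L_{\rm edge}\le\mathcal L_{\rm SE}$. If $\kappa<\infty$, then $\mathcal L_{\rm edge}\le\kappa\mathcal L_{\rm WSM}$.

*Proof.* At almost every time with $p_t(x)=0$, we have $\dot p_t(x)=0$, and hence $F_t(x,y)=0$ for all $y\neq x$. Thus $F_t(x,y)=p_t(x)Q_t(y,x)s_t(x)_y$ for almost every $t$, including at states of probability zero.

The inequality $(u+v)^2/(a+b)\le u^2/a+v^2/b$ applies to (2) with either assignment of the two denominators. It gives
$$\mathcal L_{\rm edge}\le\frac12\int_0^T\sum_{x\ne y}\frac{\xi_t(x,y)^2}{w_t(x,y)}\,dt\qquad\text{and}\qquad \mathcal L_{\rm edge}\le\frac12\int_0^T\sum_{x\ne y}\frac{\xi_t(x,y)^2}{w_t(y,x)}\,dt.$$
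Taylor's theorem for $u\log u$ gives $\xi^2/(2w)\le F\log(F/\tilde F)+\tilde F-F$. So the first right side is at most $\mathcal L_{\rm SE}$.

For the second,
$$w_t(y,x)\ge F_t(y,x)=p_t(x)Q_t(x,y)\ge p_t(x)Q_t(y,x)/\kappa.$$
Each summand is therefore at most $\kappa\,p_t(x)Q_t(y,x)(\tilde s-s)^2$. $\square$

### C.3 Lemma for the Initialization Term

**Lemma 7.** Under the uniform rate, every $a\in\mathcal X$ satisfies
$$2(1-e^{-d\omega/48})\le\Delta(P_{0,T}(a,\cdot),\pi)\le4d\omega.$$

*Proof.* For one token, the discrimination equals
$$\Delta_1=\frac{\rho^2(1-1/S)^2}{\rho+(2-\rho)/S}+\frac{S-1}S\cdot\frac{\rho^2}{2-\rho}.$$
The first denominator lies between $\max(\rho,1/S)$ and $3\max(\rho,1/S)$. The second term is at most $\rho^2\le\omega$. Thus $\omega/12\le\Delta_1\le2\omega$.

For any two laws, the affinity $A=\sum\sqrt{pq}$ satisfies $2(1-A)\le\Delta(p,q)\le4(1-A)$. The one-token affinity therefore lies in $[1-\omega,1-\omega/48]$. Affinities multiply over independent coordinates, which gives both bounds. $\square$

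## D Proof of the Lower Bounds

The upper bounds in Theorem 3 follow from Theorem 1 with $\theta=1$, together with $\sigma_\Psi\le D_\Psi/2$ and $\gamma_\Psi\le D_\Psi$.

The time change $t\mapsto\int_0^t\beta$ preserves losses and outputs, so we take $\beta\equiv1$ and $T=B$. For a general IPM, we work with one $\psi\in\Psi$ of oscillation $D$ and then take the supremum. For product data with token marginal $\nu_t$, we use the token scores $s_t(a)_b=\nu_t(b)/\nu_t(a)$ at every state, set to zero if $\nu_t(a)=0$. These agree with the true scores wherever $p_t>0$.

### D.1 Case 1 (Masked Rate)

**Score entropy.** Let $D$ be the oscillation of $\psi$ over mask-free sequences. There are mask-free $a,b$ that differ in at least $d/2$ positions and satisfy $|\psi(a)-\psi(b)|\ge D/2$. To see this, start with a maximizer and a minimizer. If they agree in more than $d/2$ positions, choose a mask-free sequence that differs from both at those positions, and pair it with one of them.

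Take $p_{\rm data}=(\delta_a+\delta_b)/2$ and $\varepsilon\le1/4$. Change the score only at $\mathbf m$. At each position with $a^i\ne b^i$, multiply the score for revealing $a^i$ by $1+2\varepsilon$, and the score for revealing $b^i$ by $1-2\varepsilon$.

The total true flow out of $\mathbf m$ is $\int_0^T\sum_yF_t(\mathbf m,y)\,dt=p_T(\mathbf m)=\alpha$, where $\alpha=(1-\rho)^d$. Hence
$$\mathcal L_{\rm SE}\le-\tfrac\alpha2\log(1-4\varepsilon^2)\le3\alpha\varepsilon^2.$$
All tokens are revealed by time zero, and the first revealed position is uniform. If it distinguishes $a$ from $b$, the output is $a$ with probability $1/2+\varepsilon$. Otherwise this probability is $1/2$. The error is thus at least $\varepsilon D/4$. Take $\varepsilon=\min\{1/4,\sqrt{\ell/(3\alpha)}\}$.

**Squared loss.** Take point-mass data. At each masked position, keep the score of the correct token and give each of the $S-2$ wrong tokens the score $\lambda/(S-2)$. With $I=\int_0^B(1-e^{-t})\,dt\in[B/2,B]$,
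$$\mathcal L_{\rm WSM}=\frac{dI\lambda^2}{2(S-2)}.$$
Choose $\lambda=\min\{1/(dB),\sqrt{2(S-2)\ell/(dI)}\}$. A coordinate is still masked at time $t$ with probability
$$e^{-\lambda(B-t)}\,\frac{1-e^{-t}}{1-e^{-B}}\ge e^{-1}(1-e^{-t}).$$
The coordinates therefore end at wrong tokens independently, each with probability at least $\lambda I/e$. So
$$\mathrm{TV}(p_{\rm data},\tilde p_0)\ge1-e^{-d\lambda I/e}\gtrsim\min\{1,\sqrt{dSB\ell}\}.\qquad\square$$

### D.2 Case 2 (Uniform Rate)

We first construct scores that generate a small tilt of the data.

**Lemma 8 (Tilting).** Let $q_0=f_0p_0$ be a probability law with $|f_0-1|\le\zeta<1$. Let $q_t$ be its forward marginals under the uniform rate, and let $f_t=q_t/p_t$. Define
$$\tilde s^{\rm SE}_t(x)_y=s_t(x)_y\frac{f_t(y)}{f_t(x)},\qquad \tilde s_t^{\rm WSM}(x)_y=s_t(x)_y+\frac{f_t(y)}{f_t(x)}-1.$$
For either choice, $q_t$ solves the approximate reverse equation, and the corresponding loss is at most $\operatorname{Var}_{p_0}(f_0)/(2(1-\zeta)^2)$.

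*Proof.* Direct substitution shows that both choices satisfy
$$q_t(x)\tilde s_t(x)_y-q_t(y)\tilde s_t(y)_x=q_t(y)-q_t(x).$$
Since $Q$ is symmetric, this proves the first claim.

The forward kernel preserves the inequality $|q_t-p_t|\le\zeta p_t$, so $f_t\ge1-\zeta$. Differentiation gives
$$\frac d{dt}\operatorname{Var}_{p_t}f_t=-\sum_{x\ne y}p_t(x)Q(x,y)|\nabla f_t|^2.\tag{15}$$
For the squared loss, use $(\tilde s-s)^2\le|\nabla f_t|^2/(1-\zeta)^2$ and integrate (15).

For the score entropy, put $u=f_t(y)/f_t(x)$. The integrand is $p_t(y)Q(y,x)(u-1-\log u)$, and
$$u-1-\log u\le\frac{(u-1)^2}{2\min(1,u)}\le\frac{|\nabla f_t|^2}{2(1-\zeta)^2}.$$
Integrate (15) again. $\square$

We check that $\tilde s^{\rm WSM}\ge0$ each time it is used.

For Steps 1 and 2, center $\psi$ under $\pi$, choose $a$ with $|\psi(a)|\ge D/2$, and take $p_0=(\delta_a+\pi)/2$.

**Step 1: initialization.** We show that exact scores can give error $\gtrsim D\min(1,d\omega)$. Write
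$$P=P_{0,T},\qquad \nu=P(a,\cdot),\qquad \Delta=\Delta(\nu,\pi),\qquad k=\frac\pi{p_T}-1=\frac{\pi-\nu}{\pi+\nu}.$$
By Bayes' rule, the exact reverse process started from $\pi$ has output $\tilde p_0=p_0(1+Pk)$. Also $\langle\pi,k\rangle=-\langle\nu,k\rangle=\Delta/2$. Therefore
$$\langle\tilde p_0-p_0,\psi\rangle=-\tfrac14\Delta\,\psi(a)+\tfrac12\langle\pi,\psi\,Pk\rangle.$$
The matrix $P$ is symmetric and has norm $\rho$ on the mean-zero functions in $L^2(\pi)$. So
$$|\langle\tilde p_0-p_0,\psi\rangle|\ge\tfrac18D\Delta-\tfrac14D\rho\sqrt{\operatorname{Var}_\pi k}.\tag{16}$$

Since $\langle\pi,k^2\rangle\le\min(\Delta,1)$, we have
$$\operatorname{Var}_\pi k\le\min(\Delta,1-\Delta^2/4)\le\min(\Delta,2-\Delta).$$
Let $u=d\omega/48$ and apply Lemma 7. If $u\le1$, then $u\le\Delta$. If $u\ge1$, then $u(2-\Delta)\le2ue^{-u}\le1\le\Delta^2$. In both cases $u\operatorname{Var}_\pi k\le\Delta^2$. As $\rho^2\le\omega=48u/d$,
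$$\rho^2\operatorname{Var}_\pi k\le48\Delta^2/d.$$
For $d\ge768$, the right side of (16) is therefore at least $D\Delta/16\gtrsim D\min(1,d\omega)$.

For $d<768$, choose a coordinate line on which $\psi$ oscillates by at least $D/d$. Make the data deterministic in the other coordinates, which the exact sampler then reproduces. On the line, use the construction above with one token. By symmetry, $\tilde p_0-p_0=c(\pi-\delta_a)$ for some $c$. Evaluating at $a$ gives $c(1-1/S)=p_0(a)\Delta_1/2$, so $c\ge\Delta_1/4\ge\omega/48$. The error is at least $\omega D/(96d)\gtrsim Dd\omega$.

**Step 2: training.** Return to $p_0=(\delta_a+\pi)/2$ on all of $\mathcal X$. Put $\varepsilon=\min\{1/4,\sqrt{\ell/8}\}$ and $q_0=p_0+\varepsilon(\pi-\delta_a)$. Then
$$f_t=1+2\varepsilon(\pi/p_t-1),\qquad |f_t-1|\le2\varepsilon.$$
By Lemma 8, the corresponding loss is at most $8\varepsilon^2\le\ell$ for either score.

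The score $\tilde s^{\rm WSM}$ is nonnegative. This is clear if $s_t(x)_y\ge1$. Otherwise $p_t(y)<p_t(x)$, so $f_t(y)\ge f_t(x)$.

Since $q_t$ solves the approximate reverse equation, $\langle q_T,\phi_T\rangle=\langle q_\delta,\psi\rangle$. Also $\pi-q_T=(1-2\varepsilon)(\pi-p_T)$. Hence
$$\langle\tilde p_\delta,\psi\rangle=\langle q_\delta,\psi\rangle+(1-2\varepsilon)\langle\pi-p_T,\phi_T\rangle.$$
By Lemma 6, the quantity $g$ in Lemma 2 satisfies $g\le2D\varepsilon+32D\varepsilon^2\le10D\varepsilon$. Apply (9) with $\theta=1/40$, let $\delta\downarrow0$, and use $\mathcal J\le4d\omega$:
$$|\langle\tilde p_0-p_0,\psi\rangle|\ge\tfrac12D\varepsilon-\tfrac14D\varepsilon-800Dd\omega.$$
If $d\omega\le\varepsilon/6400$, this is at least $D\varepsilon/8$. Otherwise Step 1 already gives error $\gtrsim D\varepsilon$. Together the two steps give the lower bound $D\min\{1,\sqrt\ell+d\omega\}$, up to a universal constant.

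**Step 3: the leading constant.** The upper bound in (10) follows from (6) and $\mathrm{TV}(p_T,\pi)\le d\rho$. This mixing estimate holds for every initial law, because each token avoids resampling with probability $\rho$.

For the lower bound, we may assume $\sigma_\Psi>0$. Take $\psi$ centered under $p_0$, with standard deviation $\sigma\ge\sigma_\Psi/2$. In Lemma 8, set
$$\varepsilon=\frac{\sqrt{2\ell}}{1+\sqrt{2\ell}\,D/\sigma},\qquad f_0=1+\frac{\varepsilon\psi}\sigma,\qquad \zeta=\frac{\varepsilon D}\sigma.$$
The corresponding loss is at most $\ell$. The forward kernel is doubly stochastic, so $s_t\ge\min p_0/\max p_0>0$. Thus $\tilde s^{\rm WSM}\ge s_t-2\zeta\ge0$ for small $\ell$, uniformly over these $\psi$.

Finally, $\mathrm{TV}(\tilde p_0,q_0)\le\mathrm{TV}(\pi,q_T)\le d\rho$. The error is at least
$$\varepsilon\sigma-Dd\rho\ge\sigma\sqrt{2\ell}-2D\ell-Dd\rho.\qquad\square$$

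### D.3 Case 3 (General Token Rate)

In this subsection $d\to\infty$. The constants $C,c$ and those in $O(\cdot)$ may depend on $R$.

**Finite asymmetry.** Choose tokens $a\ne b$ with $r=R(a,b)>0$ and $R(b,a)=\kappa r$. Let the data have independent tokens with law $(1-1/d)\delta_a+\delta_b/d$.

Put $\tau=1/(dr)$ and $\varepsilon=\sqrt{2\kappa\ell}$. During $[0,\tau]$, add $\varepsilon/\kappa$ to the score of each move from $a$ to $b$. Then
$$\mathcal L_{\rm WSM}\le\tfrac12d\tau\,\kappa r\,(\varepsilon/\kappa)^2=\ell.$$
Uniformly for $t\le\tau$, the forward token marginal satisfies $\nu_t(a)=1-o(1)$ and $\nu_t(b)\le(2+o(1))/d$. A token equal to $b$ at time $t$ was therefore equal to $b$ at time zero with conditional probability at least $1/2-o(1)$.

The perturbation gives each coordinate an independent clock of rate $\varepsilon r$ on $[0,\tau]$. When the clock rings, it changes $a$ to $b$ and leaves other tokens alone. Counting only the events of no ring and exactly one ring, each output token equals $b$ with probability at least
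$$e^{-\varepsilon/d}\Big[\frac1d+\frac\varepsilon d\Big(\frac12-o(1)\Big)\Big]=\frac{1+\varepsilon/2-o(1)}d.$$
The output tokens are independent. Comparing the probabilities that no token equals $b$ gives
$$\liminf_{d\to\infty}\mathrm{TV}(p_{\rm data},\tilde p_0)\ge e^{-1}(1-e^{-\varepsilon/2})\gtrsim\min\{1,\sqrt{\kappa\ell}\}.$$

**Infinite asymmetry.** Choose $a\ne b$ with $R(b,a)>0=R(a,b)$. Let the data be the sequence $(a,\dots,a)$.

Each $\nu_t(v)$ either vanishes identically or has exact order $t^{j(v)}$ as $t\downarrow0$, where $j(v)$ is the directed distance from $a$ to $v$ in the graph of $R$. Here $j(b)\ge2$, and $j(v)\ge j(b)-1$ whenever $R(v,b)>0$. So, for small $t$,
$$\nu_t(b)\le Ct^2,\qquad \sum_{v\ne b}R(v,b)s_t(b)_v\le\frac Ct,\qquad \nu_t(b)\sum_{v\ne b}R(v,b)s_t(b)_v^2\le C.\tag{17}$$
The exact reverse exit rate from $a$ is also bounded.

Put $\tau=d^{-3/4}$ and $\lambda=(\log d)/(d\tau)$. Make two changes during $[0,\tau]$.

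1. Increase the rate of each move from $a$ to $b$ by $\lambda$.
2. At sequences with at least two tokens $b$, set to zero the score of every move that changes a $b$.

The first change contributes $O(d\tau\lambda^2)$ to the loss. By (17) and a union bound over the position of a second $b$, the second contributes $O(d^2\tau^3)$. Thus
$$\mathcal L_{\rm WSM}=O(d^{-1/4}\log^2d)\to0.$$

Consider the chain with only the first change. Its coordinates are independent, and each equals $a$ at time $\tau$ with probability $1-o(1)$. With probability at least $c\lambda\tau$, its next jump is to $b$ and occurs within $[\tau/2,\tau]$. By (17), it then stays at $b$ until time $\tau/2$ with probability at least $2^{-C}$. Since $d\lambda\tau=\log d$, this chain has at least two tokens $b$ at time $\tau/2$ with probability tending to one.

Couple the sampler to agree with this chain until it first holds two tokens $b$ during $[0,\tau]$. The sampler keeps those tokens until time zero. Hence $\mathrm{TV}(p_{\rm data},\tilde p_0)\to1$. $\square$

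## E Proof of Corollary 4

The sampler follows the uniformization scheme of Chen and Ying (2025), with a rate truncation similar to that of Huang et al. (2025).

Each entry of the one-token forward kernel at time $t$ is at least $(1-e^{-t})/S$. The same lower bound therefore holds for the conditional probability, under $p_t$, of one token given the others. So the $S-1$ true scores at each position form a vector in the closed convex set
$$\Big\{u\ge0:\ \sum_vu_v\le\frac S{1-e^{-t}}\Big\}.$$
Replace each such block of learned scores by its Euclidean projection onto this set. This does not increase $\mathcal L^\delta_{\rm WSM}$. The total exit rate becomes at most $\Lambda(t)=d/(1-e^{-t})$.

Thinning a Poisson process of intensity $\Lambda$ simulates the projected chain exactly, with one score evaluation per point. The expected number of points is
$$\int_\delta^T\Lambda(t)\,dt=d\log\frac{e^T-1}{e^\delta-1}\le2d\log\frac{4d}\epsilon.$$

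The forward process moves before time $\delta$ with probability at most $d\delta$, so $\mathrm{TV}(p_0,p_\delta)\le d\delta$. Lemmas 2 and 6 now give
$$\mathrm{TV}(p_{\rm data},\tilde p_\delta)\le d\delta+de^{-T}+\sqrt{\mathcal L^\delta_{\rm WSM}/2}+4\mathcal L^\delta_{\rm WSM}.$$
Each of the four terms is at most $\epsilon/4$. $\square$
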